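# Learning the Laplacian Pseudo-inverse and All Relaxation Times of a Reversible Markov Chain at the Cost of Kemeny's Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Kemeny's constant $\kappa$ of a reversible Markov chain is the sum of its relaxation times, or equivalently the trace of the pseudo-inverse $\mathcal L^\dagger$ of its normalized Laplacian. Loop-erased walks can estimate this sum. We show that $\tilde O(\kappa/\epsilon^2)$ simulated transitions are enough to estimate every one of its terms to relative error $\epsilon$. The same samples give $\mathcal L^\dagger$ to relative error $\epsilon$ in every unitarily invariant norm.

The result holds for every finite irreducible reversible chain that can be simulated from any chosen state. The algorithm is given no transition probabilities, degrees or stationary probabilities, and its sample size does not depend on the smallest stationary probability. Its post-processing takes polynomial time.

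The bound is optimal up to logarithmic factors as a function of $\kappa$ and $\epsilon$, already for the spectral gap. Without reversibility, estimating the eigenvalues can require exponentially many transitions even when $\kappa$ is at most the number of states.

## 1 Introduction

Let $P$ be the transition matrix of the random walk on a connected weighted graph with $n\ge2$ nodes, with self-loops allowed. Equivalently, $P$ is an irreducible reversible Markov chain. Let $\pi$ be its stationary distribution and $\Pi=\operatorname{diag}(\pi)$. The normalized Laplacian $\mathcal L=I-\Pi^{1/2}P\Pi^{-1/2}$ has eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_n\le2$.

The numbers $1/\sigma_i$, $i\ge2$, are the relaxation times of the chain. They govern mixing, and the corresponding eigenvectors describe clusters and metastable sets. Their sum is Kemeny's constant,
$$\kappa=\operatorname{Tr}(\mathcal L^\dagger)=\sum_{i\ge2}1/\sigma_i .$$

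Liao, Li, Dai, Chen and Wang [1] use loop-erased walks to estimate $\kappa$ and the diagonal of the Laplacian pseudo-inverse. One of their samples is a run of Wilson's algorithm. For a root drawn from $\pi$, a run takes $2\kappa$ steps in expectation, however many edges the graph has. They observe that a run carries information about all entries of the inverse of the Laplacian with the root deleted, although their algorithms extract only diagonals and traces. This raises the question of how much of $\mathcal L^\dagger$ can be learned on a budget of about $\kappa$ steps.

Wilson's algorithm needs nothing but the ability to draw a next state, so we study the question with that access alone. This is the situation when the weights are implicit or the chain is given by a simulation program. The best general relative-error guarantee we know that applies here is that of Hsu et al. [2]. It estimates one eigenvalue, the spectral gap, from $\tilde O(1/(\epsilon^2\sigma_2\pi_{\min}))$ transitions, and it needs only a single trajectory. We always have $\kappa\le n/\sigma_2\le1/(\sigma_2\pi_{\min})$, and the loss can be large:

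- For two bounded-degree expanders of equal size joined by an edge, $\kappa=\Theta(n)$ and $1/(\sigma_2\pi_{\min})=\Theta(n^2)$.
- For a walk on a path with constant drift, $\kappa=\Theta(n)$ and $1/\pi_{\min}$ is exponential in $n$.

The main obstacle is that $\mathcal L$ is defined through $\pi$, which cannot be learned to entrywise relative accuracy on this budget. Consider two states with $P_{12}=\theta$ and $P_{21}=1$. Then $\kappa\le1$, but estimating $\pi_2$ within a constant factor takes $\Omega(1/\theta)$ transitions.

We avoid estimating $\pi$. Instead we look for any positive weights under which the observed transitions, after slight trimming, almost satisfy detailed balance. Such weights may differ from $\pi$ by enormous factors. We prove that all of them nevertheless give nearly the same symmetric matrix. Our contributions are as follows.

**New theoretical results.** We prove this rigidity property (Theorem 4). We also show that walks started in proportion to the stack heights of Wilson's algorithm obey occupation bounds that do not involve $\pi$ (Lemma 5).

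**New algorithms.** For every irreducible reversible chain, $\tilde O(\kappa/\epsilon^2)$ simulated transitions give, with high probability, all of the following (Theorem 9):

- every $\sigma_i$ to relative error $\epsilon$;
- $\mathcal L^\dagger$ to relative error $\epsilon$ in all unitarily invariant norms;
- the resolvents $q(qI+\mathcal L)^{-1}$ to error $\epsilon$ in spectral norm, for all $q=2^{-j}\in[\sigma_2/2,1]$.

Here $\tilde O$ hides a power of $\log(\kappa/\epsilon)$, and the algorithm does not need to know $\kappa$. The bound counts transitions. The remaining computation is polynomial, but we do not claim that it is nearly linear.

**Lower bounds.** In the worst case, $\Omega(\kappa/\epsilon^2)$ transitions are needed for $\sigma_2$ alone. On every lazy reversible chain, the resolvents need $\Omega(\kappa/(\epsilon\log4\kappa))$ transitions once $\epsilon\le c/\log4\kappa$. Reversibility cannot be dropped (Theorem 11).

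## 2 Preliminaries

The state set $V$ is known. A *call* to the simulator takes a state $u$ and returns an independent sample from $P(u,\cdot)$. Calls may be chosen adaptively. Note that $\kappa\ge(n-1)/2$ and $\kappa\ge1/\sigma_2$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|x|$ for the sum of the entries of a nonnegative vector. Inequalities $A\le B$ between matrices are entrywise. Put $\operatorname{sym}(A)=(A+A^T)/2$. For a positive vector $x$, define
$$A^{[x]}=\operatorname{diag}(x)^{1/2}A\operatorname{diag}(x)^{-1/2}.$$

**Absorbed walks.** Fix $q\in(0,1]$ and let $\alpha=q/(1+q)\ge q/2$. Add an artificial landmark $v\notin V$. At each step, a *$v$-absorbed walk* moves to $v$ and stops with probability $\alpha$. Otherwise it follows $P$. Define
$$K=\alpha\sum_{i\ge0}(1-\alpha)^iP^i,\qquad \mathcal K_q=K^{[\pi]}=q(qI+\mathcal L)^{-1}.$$
The matrix $K$ is stochastic, and
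$$\pi_uK_{uw}=\pi_wK_{wu},\qquad K_{uu}\ge\alpha,\qquad 1\le\operatorname{Tr}K\le1+q\kappa. \tag{1}$$

For a walk that visits $X_0,\dots,X_T$ before absorption, set
$$\ell_u=\alpha\,\#\{i:X_i=u\},\qquad c_{uw}=\alpha^2\,\#\{(i,j):i\le j,\ X_i=u,\ X_j=w\}.$$
If the walk starts at $s$, the Markov property gives
$$\mathbb E_s\ell_u=K_{su},\qquad \mathbb E_sc_{uw}=K_{su}K_{uw}. \tag{2}$$
Also $c_{uw}\le\ell_u\ell_w$. Given that $u$ is visited, the number of visits is geometric on $\{1,2,\dots\}$ with mean $K_{uu}/\alpha$. Such a geometric variable exceeds $\lambda$ times its mean with probability at most $e^{1-\lambda}$.

**Loop-erased walks.** Let $\mathsf{LE}_v$ denote one run of Wilson's algorithm with root $v$ for the absorbed chain. The *stack height* of $u$ is the number of steps taken from $u$ during the run. In the stack representation, the heights do not depend on the order in which states are processed [3]. Processing $u$ first shows that its height is geometric with mean $K_{uu}/\alpha$. This is the diagonal estimator used in [1]; see also [4].

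**Concentration inequalities.** We use three standard bounds.

- **(C1)** The average of $k$ i.i.d. geometric variables with mean $g$ lies in $[g/2,2g]$ with probability at least $1-2e^{-k/6}$ [5].
- **(C2)** Let $S$ be a sum of independent variables in $[0,B]$, with $\mathbb ES=\mu$. By Bernstein's inequality, $|S-\mu|\le\sqrt{2\mu B\lambda}+B\lambda$ with probability at least $1-2e^{-\lambda}$. In that case $S\le\frac32\mu+2B\lambda$.
- **(C3)** Let $Z_j$ be independent $n\times n$ matrices with $\|Z_j\|\le B$. Suppose $\sum_j\mathbb EZ_jZ_j^T$ and $\sum_j\mathbb EZ_j^TZ_j$ have norm at most $s$. Then $\|\sum_j(Z_j-\mathbb EZ_j)\|\le\sqrt{2s\lambda}+\frac43B\lambda$ with probability at least $1-2ne^{-\lambda}$ [6, Theorem 1.6].

## 3 New theoretical results

We first reduce $\mathcal L^\dagger$ to the resolvents $\mathcal K_q$. We then prove the two facts that let us estimate a resolvent without knowing $\pi$.

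### 3.1 Relating the pseudo-inverse to $\mathcal K_q$

Fix a smooth function $\psi$ supported in $[1,4]$ such that $\sum_{j\in\mathbb Z}\psi(2^jx)=1$ for all $x>0$. Define a smooth function $f$, supported in $[1/5,1/2]$, by $f(1/(1+x))=\psi(x)/x$.

Write $f(y)=\int\hat f(t)e^{ity}dt$ and let $C_f=\max\{1,\int|t\hat f(t)|dt\}$. For symmetric $A$ and $B$ we have $\|e^{itA}-e^{itB}\|\le|t|\|A-B\|$. Hence $\|f(A)-f(B)\|\le C_f\|A-B\|$.

**Lemma 1.** *Let $q_j=2^{-j}$ and suppose $q_J\le\sigma_2/2$. Let $\tilde{\mathcal K}_0,\dots,\tilde{\mathcal K}_J$ be symmetric, with $\|\tilde{\mathcal K}_j-\mathcal K_{q_j}\|\le\beta\le1/30$. Then every unitarily invariant norm $\|\cdot\|_U$ satisfies*
$$\Big\|\sum_{j=0}^Jq_j^{-1}f(\tilde{\mathcal K}_j)-\mathcal L^\dagger\Big\|_U\le30\,C_f\,\beta\,\|\mathcal L^\dagger\|_U .$$

*Proof.* If $\sigma\in[\sigma_2,2]$ and $\psi(2^j\sigma)\ne0$, then $0\le j\le J$. Therefore $\mathcal L^\dagger=\sum_{j=0}^Jq_j^{-1}f(\mathcal K_{q_j})$.

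Let $n_j=\#\{i\ge2:\sigma_i\le5q_j\}$. By Weyl's inequality, both $f(\tilde{\mathcal K}_j)$ and $f(\mathcal K_{q_j})$ have rank at most $n_j$. So the sum of the $k$ largest singular values of the error is at most
$$C_f\beta\sum_j\min(k,2n_j)/q_j .$$

Suppose $k\le n-1$. The indices $j$ with $5q_j\ge\sigma_{k+1}$ contribute at most $10k/\sigma_{k+1}$ to the last sum. For the other indices, $n_j$ counts only values $i\le k$. Each such $i$ contributes at most $\sum_{j:\,5q_j\ge\sigma_i}2/q_j\le20/\sigma_i$. The sum is thus at most $30\sum_{i=2}^{k+1}1/\sigma_i$.

For $k=n$, the second estimate applied to all $j$ gives $20\kappa$. The claim therefore holds for all Ky Fan norms, and Fan's dominance theorem [7] finishes the proof. ∎

### 3.2 Rigidity of approximate detailed balance

We start with a weighted form of the Schur test.

**Lemma 2.** *Let $B\ge0$, and let $x,r$ be positive vectors. Suppose that $\sum_wB_{uw}\le\delta r_u$ for all $u$, and $\sum_ux_ur_uB_{uw}\le\Lambda x_w$ for all $w$. Then $\|B^{[x]}\|\le\sqrt{\delta\Lambda}$.*

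*Proof.* By Cauchy–Schwarz, every vector $g$ satisfies
$$\sum_ux_u(Bg)_u^2\le\delta\sum_{u,w}x_ur_uB_{uw}g_w^2\le\delta\Lambda\sum_wx_wg_w^2.\qquad∎$$

Next we show that two nearly symmetric rescalings of one matrix are close. No assumption is made on the ratio between the scalings. Put $L_n=\lceil\log_22n\rceil\ge2$.

**Lemma 3.** *Let $Y=M^{[x]}$ and $Y'=M^{[y]}$ for a matrix $M$ and positive vectors $x,y$. Then*
$$\|\operatorname{sym}Y'-\operatorname{sym}Y\|\le L_n\big(\|Y-Y^T\|+\|Y'-Y'^T\|\big).$$

*Proof.* Let $s_u=\sqrt{y_u/x_u}$ and $E=(Y-Y^T)+(Y'-Y'^T)$. Since $Y'_{uw}=Y_{uw}s_u/s_w$,
$$E_{uw}=(s_u+s_w)\Big(\frac{Y_{uw}}{s_w}-\frac{Y_{wu}}{s_u}\Big),\qquad 2(\operatorname{sym}Y'-\operatorname{sym}Y)_{uw}=\frac{s_u-s_w}{s_u+s_w}E_{uw}.$$
Let $\xi>0$ be random with $\Pr(\xi<t)=t/(1+t)$. Then
$$\frac{s_u-s_w}{s_u+s_w}=\mathbb E\big[\mathbf 1(s_u>\xi s_w)-\mathbf 1(s_w>\xi s_u)\big].$$
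It suffices to show that entrywise multiplication by a pattern $\mathbf 1(g_u>g'_w)$ increases the spectral norm by a factor of at most $L_n$.

This is the classical bound for triangular truncation [8], and we recall its proof. Replace the at most $2n$ distinct values by their ranks, written with $L_n$ bits. Split the pairs with $g_u>g'_w$ according to the first bit in which the ranks differ. Each of the $L_n$ parts is a union of rectangles with disjoint row sets and disjoint column sets. Restricting a matrix to such a union does not increase its norm. ∎

Lemma 3 cannot be applied directly to an empirical transition matrix $\hat K$. One observed transition into a very rare state can make $\hat K^{[\pi]}$ huge. We must allow some mass to be discarded, without knowing which mass is harmful.

**Definition.** Fix a matrix $\hat K\ge0$, a positive vector $r$ and numbers $\delta,\Lambda>0$. Put $\eta=\sqrt{\delta\Lambda}$. A pair $(x,M)$ with $x>0$ and $0\le M\le\hat K$ is *$t$-feasible* if

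- **(F1)** $\sum_w(\hat K_{uw}-M_{uw})\le t\delta r_u$ for all $u$;
- **(F2)** $\sum_ux_ur_uM_{uw}\le t\Lambda x_w$ for all $w$;
- **(F3)** $\|M^{[x]}-(M^{[x]})^T\|\le2t\eta$.

These conditions say that little mass is discarded, that no state receives too much flow, and that detailed balance nearly holds.

**Theorem 4.** *If $(x,M)$ and $(y,M')$ are $t$-feasible for the same data, then*
$$\|\operatorname{sym}(M^{[x]})-\operatorname{sym}(M'^{[y]})\|\le9tL_n\eta .$$

*Proof.* Let $M_0$ be the entrywise minimum of $M$ and $M'$. Then $0\le M-M_0\le\hat K-M'$ and $M-M_0\le M$. We may therefore apply Lemma 2 to $M-M_0$, using (F1) for the second pair and (F2) for the first. This gives $\|(M-M_0)^{[x]}\|\le t\eta$. In the same way, $\|(M'-M_0)^{[y]}\|\le t\eta$.

By (F3), each of $M_0^{[x]}$ and $M_0^{[y]}$ is within $4t\eta$ of its transpose. By Lemma 3, their symmetric parts differ by at most $8tL_n\eta$. The total is at most $(8L_n+2)t\eta\le9tL_n\eta$. ∎

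### 3.3 Occupation bounds for absorbed walks

**Lemma 5.** *Suppose $K_{uu}\le a_u\le4K_{uu}$ for all $u$. Put*
$$b^T=a^TK,\qquad h_u=a_u/b_u,\qquad H=\operatorname{diag}(h).$$
*Start a $v$-absorbed walk from the distribution $a/|a|$, and let $A=\sum_uh_u\ell_u$. Then:*

1. $\|H^{1/2}\mathcal K_q\|\le1$.
2. $\mathbb Ee^{A/2}\le2$, *and $\mathbb E|\ell|^k\le k!$ for all integers $k\ge1$.*
3. $(Kh)_s\le2\ln(16n/q)$ *for every $s$.*

*Proof.* The definitions give $a^TKH=a^T$. A nonnegative matrix with a positive left eigenvector of eigenvalue $1$ has spectral radius $1$. The matrix $KH$ is similar to the positive semidefinite matrix $H^{1/2}\mathcal K_qH^{1/2}$, so $\|H^{1/2}\mathcal K_q^{1/2}\|=1$. Since $\|\mathcal K_q\|=1$, part 1 follows.

For part 2 we use Kac's moment argument [9]. We have
$$A^k\le k!\sum_{i_1\le\dots\le i_k}\ \prod_{j=1}^k\alpha h_{X_{i_j}},$$
so the Markov property gives $\mathbb E_sA^k\le k!\,((KH)^k\mathbf 1)_s$. Averaging over $s$ gives $\mathbb EA^k\le k!$, and hence $\mathbb Ee^{A/2}\le2$. The same computation with $I$ in place of $H$ bounds $\mathbb E|\ell|^k$.

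Finally, $\mathbb E_se^{A/2}\le2|a|/a_s\le8n/\alpha\le16n/q$. Since $(Kh)_s=\mathbb E_sA$, Jensen's inequality gives part 3. ∎

## 4 Algorithms for resolvent computation

### 4.1 Existing solutions

Random spanning forests give unbiased estimators of $K$ and of its trace [10, 11]. Co-occurrence counts along a trajectory also estimate powers of $P$, with bounds in terms of the mixing time [12]. To turn an estimate of $K$ into one of $\mathcal K_q$, however, entries must be multiplied by $\sqrt{\pi_u/\pi_w}$. These factors are unknown and unbounded. The algorithm below uses loop-erased walks to decide where to sample, and Theorem 4 in place of the unknown factors.

### 4.2 A loop-erased walk sampling algorithm

**Algorithm details.** Let $C_0$ be a sufficiently large absolute constant.

> **Algorithm 1: Resolvent$(q,\epsilon,p)$**
>
> 1. Set $\lambda=\lceil C_0\ln(n/(q\epsilon p))\rceil$, $\omega_0=16\lambda^8/\epsilon^2$, $\delta=2\lambda^3/\omega_0$ and $\Lambda=8\lambda^3$. Thus $\eta=\sqrt{\delta\Lambda}=4\lambda^3/\sqrt{\omega_0}=\epsilon/\lambda$.
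> 2. Run $\mathsf{LE}_v$ independently $6\lambda$ times. Let $a_u$ be $2\alpha$ times the average stack height of $u$.
> 3. Set $N=\lceil\omega_0|a|\rceil$ and $\omega=N/|a|$. Run $N$ independent $v$-absorbed walks, each started from $a/|a|$. Let $\ell^j$ and $c^j$ be the statistics of walk $j$.
> 4. Set $\hat b=\frac1\omega\sum_j\ell^j$ and $\hat C=\frac1\omega\sum_jc^j$. Then set
> $$z_u=\hat b_u+2\delta a_u,\qquad r_u=1+a_u/z_u,\qquad \hat K_{uw}=\hat C_{uw}/z_u .$$
> 5. Search for a $3$-feasible pair $(x,M)$ as in Lemma 8. Return $\operatorname{sym}(M^{[x]})$, or report failure if no pair is found.

**Theorem 6.** *Let $P$ be irreducible and reversible. Let $q\le1$ and $\epsilon\le1/2$ be powers of $1/2$, and let $p\in(0,1/2)$. With probability at least $1-p$, Algorithm 1 makes*
$$O\big(\lambda^9\epsilon^{-2}\operatorname{Tr}(qI+\mathcal L)^{-1}\big)$$
*calls and returns a symmetric matrix within $\epsilon$ of $\mathcal K_q$ in spectral norm. Its running time is then polynomial in this bound.*

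**Algorithm analysis.** By (C1), with probability at least $1-2ne^{-\lambda}$ we have $K_{uu}\le a_u\le4K_{uu}$ for all $u$. Condition on such a vector $a$, and use the notation of Lemma 5. Then
$$a_u\ge\alpha,\qquad b_u\ge\alpha^2,\qquad \omega_0\le\omega\le2\omega_0,\qquad (Kh)_u\le\lambda .$$
By (2), we also have $\mathbb E\hat b=b$ and $\mathbb E\hat C_{uw}=b_uK_{uw}$.

We exhibit one feasible pair that is close to the truth. Call $(u,w)$ *kept* if
$$\frac{\pi_u}{\pi_wb_u}\le\frac{\omega}{a_w}. \tag{3}$$
Let $K^\star$ equal $\hat K$ on kept pairs and $0$ elsewhere. This rule uses $\pi$, and it appears only in the analysis. By reversibility, the rule discards little mass:
$$\sum_{w:\,(u,w)\text{ not kept}}K_{uw}\le\sum_wK_{uw}\frac{\pi_ua_w}{\omega\pi_wb_u}=\frac{\sum_wa_wK_{wu}}{\omega b_u}=\frac1\omega. \tag{4}$$

**Lemma 7.** *With probability at least $1-p/2$, the pair $(\pi,K^\star)$ is $1$-feasible, $\|(K^\star)^{[\pi]}-\mathcal K_q\|\le\eta$, and every walk in Step 3 makes at most $\lambda/\alpha$ calls.*

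*Proof.* Call a walk *regular* if
$$|\ell|\le\lambda,\qquad A\le\lambda,\qquad \ell_u\le\lambda a_u\ \text{ for all }u .$$
By the geometric tail bound and Lemma 5, a walk is irregular with probability at most $(n+1)e^{1-\lambda}+2e^{-\lambda/2}\le3e^{-\lambda/2}$. By Cauchy–Schwarz and the choice of $C_0$,
$$|a|\;\mathbb E\big[(|\ell|+|\ell|^2)\mathbf 1_{\rm irregular}\big]\le4n(\sqrt2+\sqrt{24})\sqrt3\,e^{-\lambda/4}\le\alpha^2/\omega. \tag{5}$$

In each sum below, we replace the contribution of an irregular walk by zero. The summands remain independent. With probability at least $1-3Ne^{-\lambda/2}$, all walks are regular and no sum changes. On that event the claim about walk lengths holds.

*Normalization.* The summands of $\hat b_u$ are at most $\lambda a_u/\omega$. By (5), their total mean lies in $[b_u-a_u/\omega,\,b_u]$. So (C2) gives
$$|\hat b_u-b_u|\le\sqrt{\delta a_ub_u}+\delta a_u .$$
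It follows that
$$z_u\ge\tfrac34b_u,\qquad |b_u/z_u-1|\le6\sqrt{\delta h_u}. \tag{6}$$
The first inequality uses $\sqrt{\delta a_ub_u}\le b_u/4+\delta a_u$. For the second, if $\delta h_u\le1$, the left side is at most $\frac43(\sqrt{\delta h_u}+3\delta h_u)$. If $\delta h_u>1$, the left side is at most $1$.

*Condition (F1).* Consider the sum of $\hat C_{uw}$ over all $w$ with $(u,w)$ not kept. One walk contributes at most $\ell_u|\ell|/\omega\le\lambda^2a_u/\omega$. By (4), the total mean is at most $b_u/\omega$. By (C2) and (6), the sum is at most
$$\frac{3b_u}{2\omega}+\frac{2\lambda^3a_u}{\omega}\le\delta(z_u+a_u)=\delta r_uz_u .$$
Dividing by $z_u$ gives (F1).

*Condition (F2).* By (6),
$$\frac1{\pi_w}\sum_u\pi_ur_uK^\star_{uw}\le\frac{16}9S_w,\qquad S_w:=\sum_{u:\,(u,w)\text{ kept}}\frac{\pi_u(1+h_u)}{\pi_wb_u}\hat C_{uw}.$$
By (3), one walk contributes at most $(\ell_w/a_w)(|\ell|+A)\le2\lambda^2$ to $S_w$. By reversibility, the total mean is at most $\sum_uK_{wu}(1+h_u)\le1+\lambda$. So (C2) gives $S_w\le\frac32(1+\lambda)+4\lambda^3\le\frac92\lambda^3$. This proves (F2).

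*Spectral error.* To a regular walk associate the matrix
$$Z_{uw}=\frac1\omega\sqrt{\frac{\pi_u}{\pi_w}}\,\frac{c_{uw}}{b_u}\,\mathbf 1\big((u,w)\text{ kept}\big),$$
and let $Z=0$ for an irregular walk. Write $Z_j$ for the matrix of walk $j$. By (3),
$$\|Z\|_F^2\le\frac1\omega\Big(\sum_u\frac{\ell_u^2}{b_u}\Big)\Big(\sum_w\frac{\ell_w^2}{a_w}\Big)\le\frac{(\lambda A)(\lambda|\ell|)}\omega\le\frac{\lambda^4}\omega .$$

For a regular walk, row $u$ and column $u$ of $c$ each sum to at most $\lambda^2a_u$. Hence, for any vector $g$, Cauchy–Schwarz gives
$$\|Z^Tg\|^2\le\frac{\lambda^2}{\omega^2}\sum_{u,w}\frac{\pi_ua_w}{\pi_wb_u^2}c_{uw}g_u^2,\qquad \|Zg\|^2\le\frac{\lambda^2}{\omega^2}\sum_{u,w}\frac{\pi_ua_u}{\pi_wb_u^2}c_{uw}g_w^2 .$$
Now use $\sum_j\mathbb Ec^j_{uw}=\omega b_uK_{uw}$ and reversibility:
$$\sum_j\mathbb E\|Z_j^Tg\|^2\le\frac{\lambda^2}\omega\sum_ug_u^2\,\frac{\sum_wa_wK_{wu}}{b_u}=\frac{\lambda^2}\omega\|g\|^2,$$
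$$\sum_j\mathbb E\|Z_jg\|^2\le\frac{\lambda^2}\omega\sum_wg_w^2\,(Kh)_w\le\frac{\lambda^3}\omega\|g\|^2 .$$

It remains to bound the bias. We have $\sum_j\mathbb EZ_j=(K-B)^{[\pi]}$ for a matrix $B$ with $0\le B\le K$. By (4) and (5), the rows of $B$ sum to at most $2/\omega$. Also $\pi^TB\le\pi^T$. Lemma 2 with $r=\mathbf 1$ gives $\|B^{[\pi]}\|\le\sqrt{2/\omega}$. Therefore (C3) yields
$$\Big\|\sum_jZ_j-\mathcal K_q\Big\|\le\frac{\sqrt2\lambda^2+\frac43\lambda^3+\sqrt2}{\sqrt\omega}\le\frac{2\lambda^3}{\sqrt{\omega_0}} .$$

Finally, $(K^\star)^{[\pi]}=\operatorname{diag}(b_u/z_u)\sum_jZ_j$. By (6) and part 1 of Lemma 5,
$$\|(K^\star)^{[\pi]}-\mathcal K_q\|\le\frac43\cdot\frac{2\lambda^3}{\sqrt{\omega_0}}+6\sqrt\delta\,\|H^{1/2}\mathcal K_q\|\le\eta .$$
Since $\mathcal K_q$ is symmetric, this also proves (F3). The total failure probability is at most $3Ne^{-\lambda/2}+8ne^{-\lambda}\le p/2$. ∎

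The vector $\pi$ may have an arbitrarily large range. The next lemma shows that this does not obstruct the search.

**Lemma 8.** *If $(\pi,K^\star)$ is $1$-feasible, then a $3$-feasible pair can be found in time polynomial in the bit length of the data in Step 5.*

*Proof.* Use the variables $x_u$ and $F_{uw}=x_uM_{uw}$, the latter on the support of $\hat K$. The conditions $0\le M\le\hat K$, (F1) and (F2) become linear. With $D=\operatorname{diag}(x)$, condition (F3) becomes
$$\begin{pmatrix}2t\eta D&F-F^T\\F^T-F&2t\eta D\end{pmatrix}\succeq0 .$$
So the problem is a semidefinite feasibility problem with rational data.

Let $R\ge10$ bound $n$, $\Lambda$, $1/\delta$, $1/\eta$, all $r_u$, and all nonzero entries of $\hat K$ and their reciprocals. If $K^\star_{uw}>0$, then (F2) and $r_u\ge1$ give $\pi_u\le R^2\pi_w$.

Sort the states by $\pi$. Define $x$ by giving the first state weight $1$ and capping each ratio of consecutive weights at $R^8$. Then $x\in[1,R^{8n}]^V$. For a pair with $K^\star_{uw}>0$, either $x_u/x_w=\pi_u/\pi_w$, or both ratios are at most $R^{-8}$.

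Replacing $\pi$ by $x$ therefore adds at most $R^{-5}$ to the left side of (F2) divided by $x_w$. It changes the rescaled matrix by at most $R^{-2}\le\eta$ in norm. Thus $(x,K^\star)$ is $2$-feasible.

At $t=3$, this point satisfies the convex forms of (F1)–(F3) with slack at least $1/R$. Move $F$ slightly into the interior of its box. We obtain a ball of radius $R^{-O(1)}$ that consists of $3$-feasible points with $x\in[\frac12,2R^{8n}]^V$. Positive semidefiniteness of a rational matrix has an exact polynomial-time separation oracle, so the ellipsoid method applies [13]. ∎

*Proof of Theorem 6.* With probability at least $1-p$, Step 2 succeeds and the event of Lemma 7 holds. Step 5 then finds a $3$-feasible pair. The pair $(\pi,K^\star)$ is also $3$-feasible, so Theorem 4 gives
$$\|\operatorname{sym}(M^{[x]})-\mathcal K_q\|\le(27L_n+1)\eta\le\lambda\eta=\epsilon .$$
Step 2 makes at most $12\lambda\operatorname{Tr}K/\alpha$ calls. Step 3 makes at most $N\lambda/\alpha=O(\lambda\omega_0\operatorname{Tr}K/q)$ calls. Finally, $\operatorname{Tr}K/q=\operatorname{Tr}(qI+\mathcal L)^{-1}$. ∎

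## 5 Algorithms for spectrum and pseudo-inverse computation

An additive estimate of $\mathcal K_q$ gives relative estimates of the eigenvalues of $\mathcal L$ near $q$. We halve $q$ until no nonzero eigenvalue remains below it.

**Algorithm details.** Let $\beta$ be the largest power of $1/2$ that is at most $\epsilon/(30C_f)$.

> **Algorithm 2: Spectrum$(\epsilon,p_f)$**
>
> 1. For $j=0,1,\dots$, let $q_j=2^{-j}$ and compute $\tilde{\mathcal K}_j=\text{Resolvent}\big(q_j,\beta,p_f/(2(j+1)^2)\big)$. Let $\tilde\mu_{j,1}\ge\dots\ge\tilde\mu_{j,n}$ be its eigenvalues. Stop at the first $j=J$ with $\tilde\mu_{J,2}\le1/4$.
> 2. For each $i\ge2$, take the first $j$ with $\tilde\mu_{j,i}\le1/2$, and set $\tilde\sigma_i=q_j(1-\tilde\mu_{j,i})/\tilde\mu_{j,i}$.
> 3. Set $\widetilde{\mathcal L^\dagger}=\sum_{j=0}^Jq_j^{-1}f(\tilde{\mathcal K}_j)$.

**Theorem 9.** *Let $P$ be any irreducible reversible chain on $V$, and let $\epsilon,p_f\in(0,1/2)$. With probability at least $1-p_f$, Algorithm 2 makes*
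$$O\Big(\frac{\kappa}{\epsilon^2}\log^{10}\frac{\kappa}{\epsilon p_f}\Big)$$
*calls, runs in time polynomial in this bound, and achieves all of the following:*

1. $|\tilde\sigma_i-\sigma_i|\le\epsilon\sigma_i$ *for every $i\ge2$.*
2. $\|\widetilde{\mathcal L^\dagger}-\mathcal L^\dagger\|_U\le\epsilon\|\mathcal L^\dagger\|_U$ *for every unitarily invariant norm.*
3. $q_J\le\sigma_2/2$, *and $\|\tilde{\mathcal K}_j-\mathcal K_{q_j}\|\le\epsilon$ for all $j\le J$.*

*Proof.* The failure probabilities sum to less than $p_f$, so assume that every run of Algorithm 1 succeeds. By Weyl's inequality, $\tilde\mu_{j,i}$ is within $\beta\le1/30$ of $\mu_{j,i}=q_j/(q_j+\sigma_i)$.

When the loop stops, $\mu_{J,2}<1/3$, so $q_J\le\sigma_2/2$. This proves part 3, and Lemma 1 gives part 2.

The loop must stop once $q_j\le\sigma_2/4$, because then $\tilde\mu_{j,2}\le1/5+\beta<1/4$. Hence $q_J\ge\sigma_2/8\ge1/(8\kappa)$ and $J\le\log_2(8\kappa)$. At every scale used, $\operatorname{Tr}(q_jI+\mathcal L)^{-1}\le1/q_j+\kappa\le9\kappa$. Since $n\le2\kappa+1$, Theorem 6 gives the stated number of calls. The remaining work is one eigendecomposition per scale.

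For part 1, the index $j$ in Step 2 exists because $\tilde\mu_{J,i}\le1/4$. If $j=0$, then $\mu_{j,i}\ge1/3$. Otherwise $\mu_{j,i}\ge\mu_{j-1,i}/2\ge(1/2-\beta)/2$. In both cases, $\mu_{j,i}$ and $\tilde\mu_{j,i}$ lie in $[1/6,3/5]$. On this interval, $\ln((1-\mu)/\mu)$ is $8$-Lipschitz. So $|\ln(\tilde\sigma_i/\sigma_i)|\le8\beta$, which proves part 1. ∎

The same samples recover eigenspaces, with an error that depends only on relative gaps.

**Corollary 10.** *On the event of Theorem 9, the output determines $\sqrt\pi$ to Euclidean error $O(\epsilon)$. Suppose also that $k\ge2$ and $\sigma_{k+1}\ge(1+\gamma)\sigma_k$, with $0<\gamma\le1$. Then the output determines the projection onto the first $k$ eigenvectors of $\mathcal L$ to spectral error $O(\epsilon/\gamma)$.*

*Proof.* The top eigenvector of $\mathcal K_{q_J}$ is $\sqrt\pi$, and the gap below its eigenvalue is at least $2/3$. For $k\ge2$, take the index $j$ used for $\tilde\sigma_k$. Then $\sigma_k/q_j\in[2/3,5]$, so $\mu_{j,k}-\mu_{j,k+1}=\Omega(\gamma)$. In both cases, apply the Davis–Kahan theorem [7]. For $\sqrt\pi$, take entrywise absolute values to remove the sign ambiguity. ∎

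## 6 Lower bounds

In this section an algorithm must succeed with probability at least $2/3$ on every chain in the class considered. Its cost on a chain is its expected number of calls. A chain is *lazy* if $P_{uu}\ge1/2$ for all $u$.

**Theorem 11.**

1. *Let $n\ge2$, $\kappa\ge2(n-1)$ and $\epsilon\le1/12$. There is an $n$-state reversible chain with Kemeny's constant $\kappa$ on which every algorithm that estimates $\sigma_2$ of reversible chains to relative error $\epsilon$ has cost at least $\kappa/(648\epsilon^2)$.*
2. *Let $P$ be any lazy irreducible reversible chain. Put $L=\log_2(4\kappa)$, and let $\epsilon\le1/(108L)$. There is a $q=2^{-j}\in[\sigma_2/2,1]$ such that every algorithm that estimates $\mathcal K_q$ of reversible chains to spectral error $\epsilon$ has cost at least $\kappa/(81\epsilon L)$ on $P$.*
3. *Every algorithm that estimates all nonzero eigenvalues of $I-P$ to relative error $1/10$ for all irreducible chains, reversible or not, has cost at least $2^{n-1}/3$ on some $n$-state chain with $\kappa\le n$.*

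*Proof.* Let $N_u$ be the expected number of calls at $u$ on the chain $P$ under discussion. If $P$ and $P'$ have disjoint sets of correct answers, then the laws of the two runs have total variation distance at least $1/3$.

*Part 1.* Let $\gamma=(n-1)/\kappa\le1/2$ and $P=(1-\gamma)I+\frac\gamma n\mathbf 1\mathbf 1^T$. All nonzero eigenvalues of $I-P$ equal $\gamma$.

Obtain $P'$ by replacing $\gamma$ with $\gamma'=(1-6\epsilon)\gamma$ in row $u$. This chain is reversible, with stationary weights inversely proportional to the rates. The matrix $I-P'$ keeps the eigenvalue $\gamma$ on the $(n-2)$-dimensional space of vectors that vanish at $u$ and sum to zero. By taking the trace, its remaining nonzero eigenvalue is
$$\gamma\big(1-6\epsilon(1-1/n)\big)\le(1-3\epsilon)\gamma .$$
So the correct answers are disjoint.

One call at $u$ has Kullback–Leibler divergence at most $(\gamma-\gamma')^2/(\gamma'(1-\gamma'))\le144\epsilon^2\gamma$. The chain rule and Pinsker's inequality give $144\epsilon^2\gamma N_u\ge2/9$. Summing over $u$ proves part 1.

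*Part 2.* Fix $q\le1$ and let $G=(qI+\mathcal L)^{-1}$. For $u\ne w$, put
$$y=\frac{e_u}{\sqrt{\pi_u}}-\frac{e_w}{\sqrt{\pi_w}},\qquad W=q\|Gy\|^2,\qquad R=y^TGy .$$
Laziness gives $\sigma_n\le1$, so $R\ge\|y\|^2/2$.

Suppose $W\ge12\epsilon R$, and let $t=3\epsilon/W$. Then $tR\le1/4$ and $t\|y\|^2\le1/2$. Move probability $t/\pi_u$ from $P_{uu}$ to $P_{uw}$, and $t/\pi_w$ from $P_{ww}$ to $P_{wu}$. The new chain is reversible with respect to $\pi$, and its normalized Laplacian is $\mathcal L+tyy^T$. By the Sherman–Morrison formula, $\mathcal K_q$ changes in norm by $tW/(1+tR)>2\epsilon$.

The two runs can be coupled to differ with probability at most $t(N_u/\pi_u+N_w/\pi_w)$. Hence
$$\frac{N_u}{\pi_u}+\frac{N_w}{\pi_w}\ge\frac{W-12\epsilon R}{9\epsilon}.$$
This inequality is trivially true when $W<12\epsilon R$, and also when $u=w$ and $y=0$. Average it with weights $\pi_u\pi_w$. Since $\sum_{u,w}\pi_u\pi_w\,yy^T=2(I-\sqrt\pi\sqrt\pi^T)$, we get
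$$\sum_uN_u\ge\frac1{9\epsilon}\Big(\sum_{i\ge2}\frac q{(q+\sigma_i)^2}-12\epsilon\kappa\Big).$$

There are at most $L$ powers of $1/2$ in $[\sigma_2/2,1]$. For each $i\ge2$, one of them lies in $[\sigma_i/2,\sigma_i]$, and there $q/(q+\sigma_i)^2\ge2/(9\sigma_i)$. So some $q$ makes the sum over $i$ at least $2\kappa/(9L)$. This proves part 2.

*Part 3.* Let $P_\theta$ move from $i$ to $i+1$ for $i<n$. From $n$, it moves to $1$ with probability $\theta$ and otherwise stays. Its characteristic polynomial is $(z-1)g(z)$, where
$$g(z)=z^{n-1}+\theta(z^{n-2}+\dots+1).$$
For $\theta\le2^{1-n}$, Kemeny's constant is $g'(1)/g(1)\le n$.

For $\theta=2^{1-n}$, the moduli of the roots of $g$ have product $\theta$, so some root has modulus at least $1/2$. A correct answer then contains a number at distance at least $0.3$ from $1$. For sufficiently small $\theta'>0$, all roots are near $0$, and every number in a correct answer is within $0.2$ of $1$. The two runs can be coupled to differ with probability at most $\theta N_n$. Hence $N_n\ge2^{n-1}/3$. ∎

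## 7 Further related work

**Loop-erased walk sampling.** Propp and Wilson [14] sample exactly from the stationary distribution of an unknown chain with $O(\kappa)$ expected simulator calls. Theorem 9 shows that, for reversible chains and fixed accuracy, a polylogarithmic factor more gives the whole spectrum. Xia and Zhang [15] use loop-erased walks to estimate Kemeny's constant of directed graphs. That task concerns only the trace, so it is not affected by part 3 of Theorem 11.

**Spectral estimation for Markov chains.** Wolfer and Kontorovich [16] extend single-trajectory estimation to non-reversible chains. A single trajectory must wait to reach rare states, so dependence on $\pi_{\min}$ is inherent in that model. Our improvement uses the freedom to restart. Combes and Touati [17] estimate the spectral gap by simulation with low memory and computation. Estimators that enforce detailed balance with unknown weights are standard in Markov state modelling, where the weights are fitted by maximum likelihood [18].

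**Sparsification and spectral density.** Spectral sparsifiers [19] preserve all eigenvalues to relative error and have been applied to Kemeny's constant [20]. Those constructions read the edge weights. Lee [21] gives a sublinear-time sparsifier with an additive error, using degree queries. Cohen-Steiner et al. [22] estimate the eigenvalue distribution in Wasserstein distance from short walks. That guarantee does not control individual eigenvalues.

**Sources of the techniques.** Comparing two trimmed solutions through their common part, as in Theorem 4, is an idea from robust statistics [23]. The entrywise multiplier in Lemma 3 is classical in operator theory [24]. Sampling in proportion to a resolvent diagonal is analogous to ridge leverage score sampling [25].

## 8 Conclusion

With a simulator alone, $\tilde O(\kappa/\epsilon^2)$ transitions determine all relaxation times of a finite irreducible reversible chain, and its normalized Laplacian pseudo-inverse in every unitarily invariant norm, to relative error $\epsilon$. Up to logarithmic factors, this is the worst-case cost of estimating the largest relaxation time alone. The logarithmic exponent has not been optimized, and the method has not been tested experimentally. It remains open whether the semidefinite program can be replaced by a nearly linear-time procedure.

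## References

[1] M. Liao, R.-H. Li, Q. Dai, H. Chen, G. Wang. Scalable algorithms for Laplacian pseudo-inverse computation. arXiv:2311.10290, 2023.

[2] D. Hsu, A. Kontorovich, D. Levin, Y. Peres, C. Szepesvári, G. Wolfer. Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.*, 2019.

[3] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

[4] P. Marchal. Loop-erased random walks, spanning trees and Hamiltonian cycles. *Electron. Commun. Probab.*, 2000.

[5] S. Janson. Tail bounds for sums of geometric and exponential variables. *Statist. Probab. Lett.*, 2018.

[6] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[7] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[8] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

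[9] P. J. Fitzsimmons, J. Pitman. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Process. Appl.*, 1999.

[10] L. Avena, A. Gaudillière. Two applications of random spanning forests. *J. Theoret. Probab.*, 2018.

[11] S. Barthelmé, N. Tremblay, A. Gaudillière, L. Avena, P.-O. Amblard. Estimating the inverse trace using random forests on graphs. *GRETSI*, 2019.

[12] J. Qiu, C. Wang, B. Liao, R. Peng, J. Tang. A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices. *NeurIPS*, 2020.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] J. G. Propp, D. B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms*, 1998.

[15] H. Xia, Z. Zhang. Fast computation of Kemeny's constant for directed graphs. arXiv:2409.05471, 2024.

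[16] G. Wolfer, A. Kontorovich. Estimating the mixing time of ergodic Markov chains. *COLT*, 2019.

[17] R. Combes, M. Touati. Computationally efficient estimation of the spectral gap of a Markov chain. *SIGMETRICS*, 2019.

[18] B. Trendelkamp-Schroer, H. Wu, F. Paul, F. Noé. Estimation and uncertainty of reversible Markov models. *J. Chem. Phys.*, 2015.

[19] D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[20] A. Abiad, Á. Carmona, A. M. Encinas, M. J. Jiménez, Á. Samperio. Approximating Kemeny's constant via spectral sparsification. arXiv:2503.13382, 2025.

[21] Y. T. Lee. Probabilistic spectral sparsification in sublinear time. arXiv:1401.0085, 2014.

[22] D. Cohen-Steiner, W. Kong, C. Sohler, G. Valiant. Approximating the spectrum of a graph. *KDD*, 2018.

[23] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

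[24] E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.*, 1988.

[25] A. El Alaoui, M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
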